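# The Information Bottleneck with a Gaussian Encoder Needs One Extra Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Information Bottleneck (IB) is trained with a unit-covariance Gaussian encoder, how many latent dimensions does it need, and what representation does it learn? With $n$ classes there are at most $n-1$ canonical correlations, and the class posterior is a sufficient statistic of dimension $n-1$. We show that for $n\ge3$ the answer is nevertheless $n$. Assuming that the class posterior has a smooth density inside the simplex, we determine the gap between the best $D$-dimensional Gaussian encoder and the true IB optimum as $\beta\to\infty$. The gap is $\Theta(1)$ for $D\le n-2$ and $\Theta(\beta^{-2/5})$ for $D=n-1$. For every $D\ge n$ it is asymptotic to $\big(\mathbb E\sum_y p(y|X)^{-1}-1\big)/(48\beta)$. In this last case, the mean of every asymptotically optimal encoder is $2\sqrt{\beta\,p(\cdot|x)}$ to leading order, up to a rigid motion. The extra dimension is forced by the curvature of the Fisher metric, and it is not needed for two classes. The lower bounds hold for arbitrary measurable encoder means.

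## 1 Introduction

The Information Bottleneck (Tishby et al., 2000) chooses a representation $Z$ of an input $X$ by minimizing

$$\mathrm{IB}_\beta[p(z|x)]=I(X;Z)-\beta I(Y;Z),$$

where $Y$ is the label and $Z-X-Y$ is a Markov chain. Wu & Fischer (2020) study the phase transitions of this objective as $\beta$ grows. They interpret each transition as the acquisition of one more component of nonlinear correlation, in analogy with canonical-correlation analysis (CCA). For $n$ classes they conjecture that there are at most $n-1$ transitions.

Their theory concerns unrestricted encoders, but their CIFAR10 experiment uses the encoder

$$Z=\mu(X)+N,\qquad N\sim\mathcal N(0,I_D),\tag{1}$$

with a learned marginal and a learned classifier. The experiment appears to show late transitions that their algorithm does not find. They suggest the gap between the variational and the true objective as a possible cause.

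**Motivation.** For the encoder (1), a new component has a concrete meaning: it is a new latent coordinate. Appending a coordinate $Z'=\varepsilon k(X)+N'$ is, to first order, the relative perturbation $z'k(x)$. Substituting it into the ratio that defines the threshold function $G$ of Wu and Fischer gives

$$\frac{\mathbb E\operatorname{Var}(k(X)\mid Z)}{\mathbb E\operatorname{Var}(\mathbb E[k(X)\mid Y,Z]\mid Z)},$$

the inverse square of a residual correlation. The CCA picture then suggests that new coordinates stop being useful after $n-1$ of them. Sufficiency suggests the same, since $p(\cdot|x)$ has $n-1$ free coordinates.

This leads to our question. Does the Gaussian encoder stop at $n-1$ components, and how close does it then come to the true IB optimum?

**Contributions.** We answer this question for large $\beta$, when the label noise varies continuously across inputs.

- We determine the order of the gap for every latent dimension $D$, and its exact leading constant for $D\ge n$. For $n\ge3$, the $n$-th dimension divides the gap by a factor of order $\beta^{3/5}$. Further dimensions change it only by a factor $1+o(1)$ (Section 3).
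- We identify the learned representation. Up to a rigid motion, it converges after rescaling to the square root of the class posterior (Section 3).
- We explain both results by a three-point rigidity lemma. It forces a good encoder to be locally isometric for the Fisher metric, which is curved. The encoder must therefore bend, stretch or tear (Section 4).
- We construct encoders that match all the lower bounds (Section 5).

## 2 Related Work

For jointly Gaussian variables, Chechik et al. (2005) show that the optimal encoder is a noisy linear projection whose rank grows at critical values of $\beta$. This rank never exceeds the number of nonzero canonical correlations. Armstrong (2026) explains the rank bound through reduction to a sufficient statistic. Wu et al. (2019) and Wu & Fischer (2020) study transitions for general distributions, and Agmon (2023) analyzes bifurcations for finite alphabets. Benger et al. (2023) and Tang & Chen (2026) study how many symbols an unrestricted optimal representation needs. Gaussian encoders are standard in variational IB (Alemi et al., 2017; Kolchinsky et al., 2019).

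IB is a rate-distortion problem with KL distortion (Harremoës & Tishby, 2007), and the closest earlier work comes from high-resolution coding. Linder & Zamir (1999) find the leading asymptotics of the rate-distortion function for locally quadratic distortions. Linder, Zamir & Zeger (1999) show that a smooth compander is asymptotically optimal when it is a scaled isometry for the distortion metric, and they discuss when such a map exists. Kato et al. (2020) and Nakagawa et al. (2021) derive the same isometry condition for autoencoders. The principle that good encoders are locally isometric is due to these authors. It does not select among isometric immersions, and it does not give the cost when none exists and discontinuous maps are allowed. We settle these two points for IB.

Our arguments use several ideas from geometry and elasticity.

- The square-root map is the classical isometry from the Fisher simplex to a sphere (Amari & Nagaoka, 2000).
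- Bending energies arise as limits for thin elastic sheets (Friesecke et al., 2002; Lewicka & Pakzad, 2011). Braunsmann et al. (2022) impose one on an autoencoder as a regularizer. Here it arises from the IB objective alone.
- The balance between curvature-induced strain and boundary length, which gives our exponent $2/5$, is familiar for crystals on curved surfaces (Schneider & Gompper, 2005; Meng et al., 2014).
- Our matching lower bound combines lifting of segments, as in John (1968), with averaging over geodesics, as in Cheeger & Colding (1996).

To our knowledge, the dimension threshold, the rates and the limiting representation have not been established before.

## 3 Formula for the Gaussian gap

### 3.1 Definitions

Let $X$ take values in a standard Borel space, let $Y\in\{1,\dots,n\}$, and put $d=n-1$. Logarithms are natural. Let $\Delta$ be the open probability simplex, with tangent space $V=\{v\in\mathbb R^n:\sum_yv_y=0\}$. We write $\eta=\eta(X)=p(\cdot|X)$ for the class posterior, and also use $\eta$ for a point of $\Delta$. Define

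$$g_\eta(u,v)=\sum_y\frac{u_yv_y}{\eta_y},\qquad T_\eta(u,v,w)=\sum_y\frac{u_yv_yw_y}{\eta_y^2},\qquad s(\eta)=2\big(\sqrt{\eta_1},\dots,\sqrt{\eta_n}\big).$$

Here $g$ is the Fisher metric. The map $s$ is an isometry onto the positive part of the sphere of radius $2$, so $g$ has curvature $1/4$. Densities on $\Delta$ are taken with respect to the Riemannian volume $\mathrm{vol}$, which is finite.

**Assumption (used throughout).** The posterior $\eta(X)$ has a density $f$ such that $\sqrt f$ is $C^2$ with compact support in $\Delta$, and $\Omega=\{f>0\}$ is connected.

The input may contain arbitrary further information besides $\eta(X)$, and the encoder may use it.

**Definition 1 (Gaussian gap).** The *gap* of an encoder is its value of $\mathrm{IB}_\beta$ minus the infimum of $\mathrm{IB}_\beta$ over all encoders. The *Gaussian gap* $\Gamma_D(\beta)$ is the infimum of the gap of (1) over all measurable $\mu$ with values in $\mathbb R^D$.

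Minimizing the variational IB loss over all marginals and classifiers gives $\mathrm{IB}_\beta$ up to a constant. Thus $\Gamma_D$ is the part of the variational gap that no amount of network capacity removes.

### 3.2 The gap and the optimal representation

**Theorem 1.** *Let $n\ge3$ and fix $D\ge1$. As $\beta\to\infty$,*

$$\Gamma_D(\beta)=\begin{cases}\Theta(1),&D\le n-2,\\[2pt] \Theta(\beta^{-2/5}),&D=n-1,\\[2pt] \dfrac{\mathbb E\sum_y p(y|X)^{-1}-1+o(1)}{48\,\beta},&D\ge n.\end{cases}$$

*For $n=2$ and every fixed $D\ge1$,*

$$\Gamma_D(\beta)=\frac{\mathbb E\sum_y p(y|X)^{-1}-4+o(1)}{48\,\beta}.$$

The infimum defining $\Gamma_D$ need not be attained, so we describe all near-minimizers.

**Theorem 2.** *Let $D\ge n\ge3$, and let $\mu_\beta$ have gap $\Gamma_D(\beta)+o(1/\beta)$. There are vectors $c_\beta\in\mathbb R^D$ and linear isometries $O_\beta:\mathbb R^n\to\mathbb R^D$ such that*

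$$\frac{\mu_\beta(X)-c_\beta}{\sqrt\beta}-2\,O_\beta\sqrt{p(\cdot|X)}\longrightarrow0\quad\text{in probability.}$$

*For $n=2$ and $D\ge1$, the same holds with $\arcsin\sqrt{p(1|X)}$ in place of $\sqrt{p(\cdot|X)}$, and with $O_\beta:\mathbb R\to\mathbb R^D$.*

An open piece of the sphere lies in no hyperplane. For $n\ge3$, the optimal representation therefore has exactly $n$ directions of size $\sqrt\beta$, although $X$ and $Y$ have only $n-1$ nonzero canonical correlations. Its distances converge, after rescaling, to Hellinger distances between class posteriors.

The proofs are assembled in Appendix G from the lemmas of the next two sections.

## 4 Understanding the formula for the Gaussian gap

From now on, $h=\beta^{-1/2}$ is small. This is the scale at which a good representation resolves $\eta$. Positive constants $C,c$ may depend on $f$, $D$ and fixed auxiliary choices, but not on $h$.

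### 4.1 The gap as a divergence

Fix a compact convex set $\mathcal K\subset\Delta$ whose interior contains the support of $f$. A *decoder* is a measurable map $z\mapsto q(z)\in\mathcal K$. The *Bayes decoder* is $q(Z)=\mathbb E[\eta|Z]$. For $q\in\mathcal K$, define a probability density on $\Delta$ by

$$K_q(\eta)=e^{-\beta\,\mathrm{KL}(\eta\|q)}/\mathcal Z_h(q).$$

**Definition 2 (Excess).** The *excess* of an encoder and a decoder is

$$\mathcal E=I(X;Z\mid\eta)+\mathbb E\,\mathrm{KL}\big(p(\eta|Z)\,\|\,K_{q(Z)}\big).$$

The following lemma is a second-order form of the Shannon lower bound.

**Lemma 1.** *For any encoder and decoder, the gap is at most $\mathcal E+\rho$, with equality for the Bayes decoder. Here $|\rho|\le Ch^2$, and $\rho=o(h^2)$ uniformly over pairs with $\mathcal E\le1$.*

The proof is in Appendix A.

### 4.2 Three-point rigidity

The decoder enters $\log K_q(\eta)$ only through a term that is affine in $\eta$. A second difference along a line of the simplex therefore eliminates it. What remains constrains the encoder alone.

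**Lemma 2.** *For a Gaussian encoder $\mu$ and a decoder with $\mathcal E<\infty$, there are measurable maps $\bar\mu:\Omega\to\mathbb R^D$ and $e:\Omega\to[0,\infty]$ with the following properties.*

*(i) $\mathbb E\,e(\eta)^2\le\mathcal E$ and $\mathbb E\min\{1,|\mu(X)-\bar\mu(\eta)|^2\}\le C\mathcal E$.*

*(ii) Fix a closed ball $B\subset\Omega$ and $R>0$. There are $\epsilon_0,C>0$, independent of the encoder and decoder, such that the following holds. If $\eta_\pm=\eta\pm hv\in B$, $|v|\le R$, and $\epsilon:=h+e(\eta_-)+e(\eta)+e(\eta_+)\le\epsilon_0$, then*

$$\big|\bar\mu(\eta_+)+\bar\mu(\eta_-)-2\bar\mu(\eta)\big|\le C\epsilon,\qquad \Big||\bar\mu(\eta_+)-\bar\mu(\eta_-)|^2-4g_\eta(v,v)\Big|\le C\epsilon.$$

The proof is in Appendix B. The first inequality controls bending and the second controls stretching. Neither assumes continuity of $\mu$.

### 4.3 The cost of bending

By an *isometric immersion* we mean a locally Lipschitz map $\phi\in H^2_{\rm loc}(\Omega;\mathbb R^D)$ with $\langle\partial_u\phi,\partial_v\phi\rangle=g(u,v)$ almost everywhere. Its second fundamental form $\mathrm{II}(u,v)$ is the normal component of $\partial_u\partial_v\phi$. Tensor norms are Hilbert–Schmidt norms for $g$.

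**Lemma 3.** *Consider a sequence $h\to0$ of Gaussian encoders $\mu_h$ and decoders with $\mathcal E_h=O(h^2)$. Along a subsequence, there are vectors $c_h$ and an isometric immersion $\phi$ such that $h(\mu_h(X)-c_h)\to\phi(\eta)$ in probability, and*

$$\liminf\frac{\mathcal E_h}{h^2}\ \ge\ \mathbb E\Big[\frac{|T|^2}{48}+\frac{|\mathrm{II}|^2}{4}\Big].$$

**Lemma 4.** *We have $|T_\eta|^2=\sum_y\eta_y^{-1}-3n+2$. If $d\ge2$, every isometric immersion satisfies $|\mathrm{II}|^2\ge d/4$ almost everywhere. If equality holds almost everywhere, then $\phi=c+Os$ for a vector $c$ and a linear isometry $O$.*

The proofs are in Appendices C and D. The term $|T|^2/48$ is the cost of matching a skewed distortion with symmetric noise, and it is the same for all immersions. The term $|\mathrm{II}|^2/4$ selects the sphere. For two classes the simplex is a curve, which can be laid out straight.

### 4.4 The cost of too few dimensions

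**Lemma 5.** *For all small $h$, every Gaussian encoder and decoder satisfy $\mathcal E\ge c$ if $D<d$, and $\mathcal E\ge ch^{4/5}$ if $D=d\ge2$.*

The proof is in Appendix E. To see where the exponent comes from, cut the simplex into patches of diameter $\ell$ and flatten each one. The strain is of order $\ell^2$ and costs $\ell^4$. A fraction $h/\ell$ of the inputs lies within one noise length of a cut, and each such input costs a constant. The two costs balance at $\ell=h^{1/5}$. Lemma 5 shows that no other encoder improves on this order.

## 5 Encoders that attain the bounds

**Lemma 6.** *The following upper bounds hold.*

*(i) For $D\ge n$, the encoder $\mu=s(\eta)/h$, padded with zeros, has gap at most $h^2\big(\mathbb E|T|^2/48+d/16+o(1)\big)$.*

*(ii) For $n=2$, the encoder $\mu=2\arcsin(\sqrt{\eta_1})/h$ has gap at most $h^2\big(\mathbb E|T|^2/48+o(1)\big)$.*

*(iii) $\Gamma_d(\beta)\le Ch^{4/5}$.*

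*(iv) $\Gamma_D(\beta)\le C$ for every $D\ge1$.*

The proof is in Appendix F. The encoder in (iii) flattens patches of diameter about $\beta^{-1/10}$ and places them far apart. The encoder in (iv) is a quantizer.

## 6 Conclusion

For $n\ge3$ classes and continuously varying label noise, the Gaussian encoder does not stop at the $n-1$ components suggested by CCA. It uses one more dimension to accommodate the curvature of the Fisher metric, and it converges to the square root of the class posterior. Withholding this dimension raises the gap from order $\beta^{-1}$ to order $\beta^{-2/5}$.

Our results concern fixed noise covariance and large $\beta$. They count latent dimensions, and they neither count the transitions of the unrestricted objective nor decide whether the last dimension opens continuously. The density assumption also excludes purely class-conditional noise, for which $\eta$ takes finitely many values. We therefore do not claim that the extra dimension explains the late transitions in the CIFAR10 experiment.

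# Appendix

We identify $V$ with $\mathbb R^d$ by an orthonormal basis $\mathbf e_1,\dots,\mathbf e_d$. On compact subsets of $\Omega$, Lebesgue measure, $\mathrm{vol}$ and $f\,\mathrm{vol}$ are comparable. We write $\varphi_a$ for the density of $\mathcal N(a,I)$.

For nonnegative integrable functions, put $\mathsf D(P\|Q)=\int(P\log(P/Q)-P+Q)$. Its integrand lies between $(\sqrt P-\sqrt Q)^2$ and $(P-Q)^2/Q$.

For $q\in\mathcal K$ and $\eta=q+hu\in\Delta$, Taylor expansion gives

$$\begin{aligned}\beta\,\mathrm{KL}(\eta\|q)&=\tfrac12g_q(u,u)-\tfrac h6T_q(u,u,u)+O(h^2|u|^4),\\ \tfrac\beta2|s(\eta)-s(q)|^2&=\tfrac12g_q(u,u)-\tfrac h4T_q(u,u,u)+O(h^2|u|^4).\end{aligned}\tag{2}$$

Both left sides are at least $c|u|^2$ on all of $\Delta$. This controls the tails of every Laplace integral below.

## A Proof of Lemma 1

Put $L=I(X;Z)+\beta\,\mathbb E\,\mathrm{KL}(\eta\|q(Z))$. Then $\mathrm{IB}_\beta+\beta I(X;Y)\le L$, with equality for the Bayes decoder. The chain rule gives

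$$\mathcal E=L+\mathbb E\log f(\eta)+\mathbb E\log\mathcal Z_h(q(Z)).\tag{3}$$

By Laplace's method, uniformly on $\mathcal K$,

$$\log\mathcal Z_h(q)=\tfrac d2\log(2\pi h^2)+h^2a(q)+o(h^2)$$

for a continuous function $a$. The term of order $h$ vanishes because its integrand is odd.

Let $S_\beta=-\mathbb E\log f(\eta)-\mathbb E\log\mathcal Z_h(\eta)$, which does not depend on the encoder or decoder. Then

$$L=S_\beta+\mathcal E+h^2\,\mathbb E[a(\eta)-a(q(Z))]+o(h^2).\tag{4}$$

The last two terms are always $O(h^2)$. If $\mathcal E\le1$, then $\mathbb E\,\mathrm{KL}(\eta\|q(Z))\le h^2L=O(h^2\log(1/h))$. By Pinsker's inequality and uniform continuity of $a$, those two terms are then $o(h^2)$.

Hence $\inf L\ge S_\beta-o(h^2)$. The lemma follows once we show that $\inf L=S_\beta+o(h^2)$. For this it suffices to find unrestricted encoders with $\mathcal E=o(h^2)$.

Fix $\varepsilon\in(0,1)$, and set

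$$m=f+\varepsilon h^2\mathbf 1_{\mathcal K},\qquad f_h(\eta)=\int m(q)K_q(\eta)\,d\mathrm{vol}(q).$$

Use the encoder $p(q|x)=m(q)K_q(\eta)/f_h(\eta)$ and the identity decoder. By the chain rule,

$$\mathcal E\le\mathsf D\big(p(\eta,q)\,\|\,m(q)K_q(\eta)\big)=\mathsf D(f\|f_h).$$

On $\Omega$, Laplace's method gives $f_h=f+O(h^2)$ and $f_h\ge\varepsilon h^2/2$, uniformly. The integrand of $h^{-2}\mathsf D(f\|f_h)$ is therefore at most $Ch^2/f_h$. This is bounded by $C/\varepsilon$ and tends to zero pointwise, so $\Omega$ contributes $o(h^2)$.

Off $\Omega$, the integrand of $\mathsf D(f\|f_h)$ is $f_h$. If $f(\eta)=0$, then $\sqrt f$ and its gradient vanish at $\eta$, so $f(q)\le C|q-\eta|^4$. Thus the part of $f_h$ coming from $f$ is $O(h^4)$. The other part has total mass $\varepsilon h^2\mathrm{vol}(\mathcal K)$.

Hence $\limsup\mathcal E/h^2\le\varepsilon\,\mathrm{vol}(\mathcal K)$, and $\varepsilon$ was arbitrary. ∎

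We record a consequence. For every encoder and decoder,

$$\text{gap}\le L+\mathbb E\log f(\eta)+\tfrac d2\log(2\pi h^2)+O(h^2).\tag{5}$$

## B Proof of Lemma 2

**(i)** For $\eta\in\Omega$, define

$$r_\eta(z)=p(z)K_{q(z)}(\eta)/f(\eta).$$

Since $\mathbb E\int r_\eta\le1$, Eq. (3) gives $\mathbb E\,\mathsf D(\varphi_{\mu(X)}\|r_\eta)\le\mathcal E$.

Realize $X$ as a measurable function of $\eta$ and an independent uniform variable. By Fubini, we can fix a value of the uniform variable so that the resulting map $\bar\mu(\eta)$ satisfies

$$\mathbb E\,e(\eta)^2\le\mathcal E,\qquad\text{where } e(\eta)^2:=\mathsf D(\varphi_{\bar\mu(\eta)}\|r_\eta).$$

The triangle inequality through $\sqrt{r_\eta}$ gives $\mathbb E\|\sqrt{\varphi_{\mu(X)}}-\sqrt{\varphi_{\bar\mu(\eta)}}\|_2^2\le4\mathcal E$. Since $\|\sqrt{\varphi_a}-\sqrt{\varphi_b}\|_2^2=2-2e^{-|a-b|^2/8}$, part (i) follows.

**(ii)** Let $U(\eta)=\beta\sum_y\eta_y\log\eta_y+\log f(\eta)$. For each $z$, the function $\log r_\eta(z)+U(\eta)$ is affine in $\eta$. Hence

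$$\sqrt{r_{\eta_+}r_{\eta_-}}=\alpha\,r_\eta,\qquad -2\log\alpha=U(\eta_+)+U(\eta_-)-2U(\eta)=g_\eta(v,v)+O(h^2).\tag{6}$$

In particular $c\le\alpha\le C$. Write $\mu_\pm=\bar\mu(\eta_\pm)$ and $\mu_0=\bar\mu(\eta)$. The Gaussian densities satisfy

$$\sqrt{\varphi_{\mu_+}\varphi_{\mu_-}}=\alpha'\varphi_{(\mu_++\mu_-)/2},\qquad\alpha'=e^{-|\mu_+-\mu_-|^2/8}.$$

At each of the three points, $\|\sqrt{\varphi_{\bar\mu}}-\sqrt r\|_2\le\epsilon$. By Cauchy–Schwarz,

$$\big\|\alpha'\varphi_{(\mu_++\mu_-)/2}-\alpha\varphi_{\mu_0}\big\|_1\le C\epsilon.$$

Comparing total masses gives $|\alpha'-\alpha|\le C\epsilon$. For small $\epsilon_0$, taking logarithms gives the second inequality of the lemma.

It also follows that $\|\varphi_{(\mu_++\mu_-)/2}-\varphi_{\mu_0}\|_1\le C\epsilon$. Since $\|\varphi_a-\varphi_b\|_1\ge c\min\{1,|a-b|\}$, this gives the first inequality. ∎

## C Proof of Lemma 3

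Take $\bar\mu_h,e_h$ from Lemma 2, and put

$$\phi_h=h\bar\mu_h,\qquad A_h^v(\eta)=\bar\mu_h(\eta+hv)-\bar\mu_h(\eta).$$

We first work on an open ball $B$ whose closed triple $\overline{3B}$ lies in $\Omega$. Then $\|e_h\|_{L^2(3B)}\le Ch$.

**Step 1: compactness of the increments.** Let $v,w$ range over a bounded set. Consider the parallelogram with vertices $\eta,\eta+hv,\eta+hw,\eta+hv+hw$. Apply Lemma 2 to the side $[\eta,\eta+hv]$ and to the two diagonals, which share a midpoint. We obtain

$$\big||A_h^v|^2-g(v,v)\big|+\big|A_h^v(\cdot+hw)-A_h^v\big|\le C\epsilon\quad\text{wherever }\epsilon\le\epsilon_0.\tag{7}$$

Here $\epsilon$ is $h$ plus a sum of boundedly many translates of $e_h$. So $\|\epsilon\|_{L^2(2B)}\le Ch$, and the exceptional set has measure $O(h^2)$.

Let $\tilde A_h^v$ be the projection of $A_h^v$ onto a large fixed ball centered at $0$. It equals $A_h^v$ outside a set of measure $O(h^2)$. Including the exceptional set, we get

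$$\big\||\tilde A_h^v|^2-g(v,v)\big\|_{L^2(2B)}+\big\|\tilde A_h^v(\cdot+hw)-\tilde A_h^v\big\|_{L^2(2B)}\le Ch.\tag{8}$$

Splitting a small translation $y$ into $\lceil|y|/h\rceil$ equal steps gives

$$\|\tilde A_h^v(\cdot+y)-\tilde A_h^v\|_{L^2(B)}\le C(|y|+h).\tag{9}$$

By the Kolmogorov–Riesz criterion, the sequence $\tilde A_h^v$ is precompact in $L^2(B)$.

**Step 2: compactness of the maps.** Fix $y$. A segment $[\eta,\eta+y]\subset B$ splits into $O(1/h)$ equal steps of length at most $h$. By (7) and a union bound,

$$|\phi_h(\eta+y)-\phi_h(\eta)|\le C(|y|+h)\tag{10}$$

outside a set of $\eta$ of measure $O(h)$, uniformly in $y$. By Fubini, after subtracting a constant, $|\phi_h|\le C$ on $B$ outside a set of measure $O(h)$.

Let $\tilde\phi_h$ be the projection of $\phi_h$ onto the ball of that radius. By (10) and Kolmogorov–Riesz, a subsequence of $\tilde\phi_h$ converges in $L^1(B)$ to a map $\phi$. Along it, $\phi_h\to\phi$ in measure.

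The quotient $(\tilde\phi_h(\cdot+hv)-\tilde\phi_h)/h$ has three properties:

- it equals $\tilde A_h^v$ outside a set of measure $O(h)$;
- it is bounded by $C$ outside a set of measure $O(h^2)$;
- it is bounded by $C/h$ everywhere.

So it differs from $\tilde A_h^v$ by $O(h)$ in $L^1_{\rm loc}(B)$. Every limit point of $\tilde A^v_h$ is therefore the distributional derivative $\partial_v\phi$. Thus

$$\tilde A_h^v\to\partial_v\phi\quad\text{in }L^2(B),\ \text{for every }v.$$

By (8), $|\partial_v\phi|^2=g(v,v)$. By (9), $\phi\in H^2_{\rm loc}(B)$.

Cover $\Omega$ by countably many such balls and take a diagonal subsequence. On overlapping balls, the subtracted constants have convergent differences. Since $\Omega$ is connected, one sequence of constants works on all of $\Omega$. Together with Lemma 2(i), this proves the convergence statement.

**Step 3: a weak limit of the log-likelihood ratio.** Pass to a subsequence on which $\mathcal E_h/h^2$ converges. Put

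$$\Lambda_h(\eta,\xi)=\log\frac{\varphi_0(\xi)}{r_\eta(\bar\mu_h(\eta)+\xi)},\qquad\lambda_h=h^{-1}\Lambda_h\,\mathbf 1\{|\Lambda_h|\le\sqrt h\}.$$

With $\psi(t)=t-1+e^{-t}$, we have $e_h(\eta)^2=\mathbb E_N\,\psi(\Lambda_h(\eta,N))$.

For $|t|\le\sqrt h$ we have $\psi(t)\ge(\frac12-o(1))t^2$, and otherwise $\psi(t)\ge h/3$. So the truncation is active with probability $O(h)$, and $\mathbb E\lambda_h(\eta,N)^2$ is bounded. Along a subsequence, $\lambda_h$ converges weakly in $L^2(f\otimes\varphi_0)$ to some $\lambda$, and

$$\lim\mathcal E_h/h^2\ge\tfrac12\,\mathbb E\,\lambda(\eta,N)^2.\tag{11}$$

Evaluate (6) at $z=\bar\mu_h(\eta)+\xi$. With $A^\pm=A_h^{\pm v}(\eta)$, it gives the exact identity

$$\begin{aligned}&\Lambda_h(\eta+hv,\xi-A^+)+\Lambda_h(\eta-hv,\xi-A^-)-2\Lambda_h(\eta,\xi)\\&\qquad=\langle\xi,A^++A^-\rangle-\tfrac12|A^+|^2-\tfrac12|A^-|^2-2\log\alpha .\end{aligned}$$

Divide by $h$, replace $\Lambda_h/h$ by $\lambda_h$, and replace $A^\pm$ by $\tilde A_h^{\pm v}$. The shifts in the arguments are now bounded and preserve Lebesgue measure. So on each bounded subset of $B\times\mathbb R^D$, the identity still holds outside a set of measure $o(1)$.

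Both sides are bounded in $L^2_{\rm loc}$, the right side by (6) and (8). Hence they have the same weak limits, which we now identify.

- On the left, move the shift onto a continuous compactly supported test function. The shifted test functions converge strongly, because $\tilde A_h^{\pm v}\to\pm\partial_v\phi$.
- On the right, $(\tilde A_h^v+\tilde A_h^{-v})/h=(\tilde A_h^v-\tilde A_h^v(\cdot-hv))/h$ converges weakly to $\partial_v^2\phi$. The remaining terms do not depend on $\xi$.

Therefore, almost everywhere,

$$\lambda(\eta,\xi-\partial_v\phi)+\lambda(\eta,\xi+\partial_v\phi)-2\lambda(\eta,\xi)=\langle\xi,\partial_v^2\phi\rangle+c^v(\eta)\tag{12}$$

for some function $c^v$.

**Step 4: the third Hermite coefficient.** For almost every $\eta$, we have $\lambda(\eta,\cdot)\in L^2(\varphi_0)$, and (12) holds for all rational $v$ and almost all $\xi$. Fix such an $\eta$.

The function $\Psi(a)=\mathbb E_N\lambda(\eta,a+N)$ is smooth. Convolve (12) with $\varphi_0$ and take the gradient at $0$:

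$$\nabla\Psi(\partial_v\phi)+\nabla\Psi(-\partial_v\phi)-2\nabla\Psi(0)=\partial_v^2\phi.$$

Replace $v$ by $v/k$, multiply by $k^2$, let $k\to\infty$, and polarize. The symmetric tensor $S=\nabla^3\Psi(0)$ then satisfies

$$S(\partial_u\phi,\partial_v\phi,\cdot)=\partial_u\partial_v\phi.$$

The entries of $S$ are the third Hermite coefficients of $\lambda(\eta,\cdot)$. Bessel's inequality gives $\mathbb E_N\lambda^2\ge|S|^2/6$.

Since $\partial_wg(u,v)=-T(u,v,w)$, differentiating the isometry condition gives

$$\langle\partial_u\partial_v\phi,\partial_w\phi\rangle=-\tfrac12T(u,v,w).\tag{13}$$

So the entries of $S$ with three tangential indices contribute $|T|^2/4$ to $|S|^2$. Those with exactly one normal index contribute $3|\mathrm{II}|^2$. Hence

$$\tfrac12\mathbb E_N\lambda^2\ge\tfrac1{12}\big(\tfrac14|T|^2+3|\mathrm{II}|^2\big).$$

Inserting this in (11) completes the proof. ∎

## D Proof of Lemma 4

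**The norm of $T$.** Substituting $v_y=\sqrt{\eta_y}\,\xi_y$ identifies $(V,g_\eta)$ with the orthogonal complement of $\sqrt\eta$. The projection onto this complement is $P_{yy'}=\delta_{yy'}-\sqrt{\eta_y\eta_{y'}}$. Hence

$$|T|^2=\sum_{y,y'}\frac{P_{yy'}^3}{\sqrt{\eta_y\eta_{y'}}}=\sum_y\frac{(1-\eta_y)^3}{\eta_y}-\sum_{y\ne y'}\eta_y\eta_{y'}=\sum_y\frac1{\eta_y}-3n+2.$$

**The inequality.** With subscripts denoting partial derivatives, smooth maps satisfy

$$\langle\phi_{ik},\phi_{jl}\rangle-\langle\phi_{il},\phi_{jk}\rangle=\partial_l\langle\phi_{ik},\phi_j\rangle-\partial_k\langle\phi_{il},\phi_j\rangle.$$

By mollification, this holds in distributions for $H^2_{\rm loc}$ maps. By (13), the right side and the tangential parts of the left side are the same for every isometric immersion.

Thus $\langle\mathrm{II}_{ik},\mathrm{II}_{jl}\rangle-\langle\mathrm{II}_{il},\mathrm{II}_{jk}\rangle$ is the same for $\phi$ as for $s$, whose second fundamental form is $-g\otimes s/4$. This is the Gauss equation. Contracting it gives

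$$|\operatorname{tr}\mathrm{II}|^2-|\mathrm{II}|^2=d(d-1)/4.$$

Let $\mathrm{II}^\circ$ be the trace-free part, so that $|\mathrm{II}|^2=|\mathrm{II}^\circ|^2+|\operatorname{tr}\mathrm{II}|^2/d$. Eliminating the trace,

$$|\mathrm{II}|^2=\frac d4+\frac d{d-1}|\mathrm{II}^\circ|^2\ge\frac d4.$$

**The equality case.** The covariant Hessian of $\phi$ equals $\mathrm{II}$. Under equality it has the form $\nabla^2\phi=g\otimes\mathbf m$, where $\mathbf m$ is a normal vector of length $1/2$.

In curvature $1/4$, the Ricci identity reads

$$\operatorname{div}\nabla^2\phi=\nabla\operatorname{tr}\nabla^2\phi+\tfrac{d-1}4\nabla\phi.$$

It is linear with smooth coefficients, so it holds for distributions. It gives $(d-1)\nabla(\mathbf m+\phi/4)=0$. After translating $\phi$, we therefore have

$$\mathbf m=-\phi/4,\qquad\nabla^2\phi=-g\otimes\phi/4.$$

Iterating the second equation shows that $\phi$ is smooth. At any point, $\phi$ has length $2$ and is orthogonal to its own first derivatives, and the same holds for $s$. So there is a linear isometry $O$ such that $\phi-Os$ and its gradient vanish at one chosen point.

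Along unit-speed geodesics, $\phi-Os$ solves $y''=-y/4$. The set where it vanishes together with its gradient is therefore open and closed in $\Omega$. Hence $\phi=Os$. ∎

## E Proof of Lemma 5

Assume $\mathcal E<\infty$, fix a closed ball $B\subset\Omega$, and take $\bar\mu,e$ from Lemma 2. We write $\operatorname{dist}$ for the Fisher distance, and measure paths in $\Delta$ by Fisher arclength.

**Step 1: interpolation.** Let $\eta_0$ lie in the concentric half-ball of $B$, and consider the lattice $\eta_0+h\mathbb Z^d$. Split each lattice cube into $d!$ simplices by ordering the coordinates. Let $\phi$ be the continuous piecewise affine interpolant of $h\bar\mu$. On each simplex, $\partial_i\phi$ is an edge increment $\bar\mu(a+h\mathbf e_i)-\bar\mu(a)$.

For a closed lattice cube $\sigma$, let $\hat\sigma$ be the block of $3^d$ cubes that meet it. We only use cubes with $\hat\sigma\subset B$. Define

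$$\epsilon_\sigma=h+\max\{e(a):a\in\hat\sigma\cap(\eta_0+\tfrac h2\mathbb Z^d)\}.$$

Call $\sigma$ *good* if $\epsilon_\sigma\le\epsilon_1$, for a sufficiently small constant $\epsilon_1$, and *bad* otherwise.

If $\sigma$ is good, Lemma 2 applies to any two lattice points of $\hat\sigma$ and their midpoint. The two diagonals of a parallelogram share a midpoint, so all edge increments in $\hat\sigma$ in a given direction agree up to $C\epsilon_\sigma$. Let $A$ be the $D\times d$ matrix of increments at one vertex of $\sigma$. The second inequality of Lemma 2 and polarization give

$$|A^{\mathsf T}A-g|\le C\epsilon_\sigma,\qquad|\nabla\phi-A|\le C\epsilon_\sigma\qquad\text{on }\hat\sigma.\tag{14}$$

If $\eta_0$ is uniform in the half-ball, each cube at a fixed small offset from $\eta_0$ satisfies

$$\mathbb E_{\eta_0}\epsilon_\sigma^2\le C(h^2+\mathcal E).\tag{15}$$

If $D<d$, then $A^{\mathsf T}A$ is singular, so by (14) no cube is good. Eq. (15) then gives $\mathcal E\ge c$.

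**Step 2: cheap paths.** Now let $D=d\ge2$ and $\ell=h^{1/5}$. Suppose that $\mathcal E\le\delta^2\ell^4$. We derive a contradiction for a sufficiently small constant $\delta$ and all small $h$. The constants below do not depend on $\delta$.

Write $B_r$ for the open Fisher ball of radius $r$ around $\eta_0$. Consider the $O((\ell/h)^d)$ cubes within offset $C\ell$ of $\eta_0$, with $C$ large enough that they cover $B_{11\ell}$. By (15), we can fix $\eta_0$ so that the average of $\epsilon_\sigma^2$ over these cubes is at most $C\delta^2\ell^4$.

Let $\mathcal B$ be the union of the bad cubes among them, and $\hat{\mathcal B}$ the union of their blocks. Put

$$F(\eta)=\max_{\sigma\ni\eta}\epsilon_\sigma+\ell^{-2}\mathbf 1_{\hat{\mathcal B}}(\eta).$$

The inequalities of Chebyshev and Cauchy–Schwarz give

$$\mathrm{vol}(\hat{\mathcal B})\le C\delta^2\ell^{d+4},\qquad\int_{B_{10\ell}}F\le C\delta\ell^{d+2}.\tag{16}$$

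For a good cube $\sigma$ and $a,b\in\hat\sigma$, Eq. (14) and convexity of $\hat\sigma$ give

$$\big||\phi(a)-\phi(b)|-\operatorname{dist}(a,b)\big|\le C\epsilon_\sigma\operatorname{dist}(a,b)\le\tfrac12\operatorname{dist}(a,b).\tag{17}$$

By invariance of domain, $\phi$ is a local homeomorphism from the open set $\mathcal G=B_{10\ell}\setminus\mathcal B$ to $\mathbb R^d$. This is where we use $D=d$.

Call a Lipschitz path $\gamma$ in $B_{5\ell}$ *cheap* if it starts outside $\hat{\mathcal B}$ and $\int_\gamma F\le\sqrt\delta\,\ell^3$.

Suppose a path starts outside $\hat{\mathcal B}$ and its closure meets $\mathcal B$. It then has length at least $ch$ inside $\hat{\mathcal B}$, so $\int_\gamma F\ge ch\ell^{-2}=c\ell^3$. For small $\delta$, the closure of a cheap path therefore lies in $\mathcal G$. By (17), every cheap path satisfies

$$|\operatorname{length}(\phi\circ\gamma)-\operatorname{length}(\gamma)|\le C\sqrt\delta\,\ell^3.\tag{18}$$

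**Step 3: lifting three random segments.** Choose independently:

- a point $a$, uniform in $B_\ell$;
- vectors $w_1,w_2\in\mathbb R^d$, uniform in the balls of radius $\ell/10$ around $\ell\mathbf e_1$ and $\ell\mathbf e_2$.

Set $w_3=-w_1-w_2$. Then $|w_i|\le2\ell$. Each $w_i$ has density at most $C\ell^{-d}$, and each pair has joint density at most $C\ell^{-2d}$.

If $a\in\mathcal G$, let $\gamma_i$ be the maximal lift to $\mathcal G$, starting at $a$, of the segment $t\mapsto\phi(a)+tw_i$, $0\le t\le1$. By (17) its speed is at most $4\ell$, so it stays in $B_{5\ell}$. If it is not defined on all of $[0,1]$, it converges to a point of $\mathcal B$. Thus a cheap lift is complete. Write $a_i=\gamma_i(1)$ when this exists.

We claim that, with positive probability, the three lifts and the three geodesics between their endpoints are all cheap. In the following density bounds, each law is restricted to the event that the point in question exists.

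For a Borel set $E\subset\mathcal G$, the event $\gamma_i(t)\in E$ implies $tw_i\in\phi(E)-\phi(a)$. By (17), $\phi(E)$ has measure at most $C\,\mathrm{vol}(E)$. So, given $a$, the point $\gamma_i(t)$ has density at most $C(t\ell)^{-d}$, supported within distance $4t\ell$ of $a$. Averaging over $a$, its density is at most $C\ell^{-d}$. By (16),

$$\mathbb E\int_{\gamma_i}F\le C\delta\ell^3.$$

The same argument, applied to $\phi\times\phi$, shows that $(a_i,a_j)$ has density at most $C\ell^{-2d}$ on $B_{5\ell}^2$.

Consider the point at time $t\ge1/2$ on the geodesic from $a_i$ to $a_j$, parameterized by $[0,1]$. For fixed $a_i$, it is an injective function of $a_j$ with Jacobian at least $c$. Its density is therefore at most $C\ell^{-d}$. For $t\le1/2$, exchange the endpoints. So the expected integral of $F$ over each geodesic is also at most $C\delta\ell^3$.

Finally, each of $a,a_1,a_2,a_3$ lies in $\hat{\mathcal B}$ with probability $O(\delta^2\ell^4)$. By Markov's inequality, all six paths exist and are cheap with probability at least $1-C\sqrt\delta>0$. Fix such an outcome.

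**Step 4: contradiction with curvature.** Let $u_i=\exp_a^{-1}(a_i)$, with norms taken in $g_a$. Since $\phi(a_i)=\phi(a)+w_i$, Eq. (18) gives

$$|u_i|\le|w_i|+C\sqrt\delta\,\ell^3,\qquad|w_i-w_j|\le\operatorname{dist}(a_i,a_j)+C\sqrt\delta\,\ell^3.$$

So the six numbers

$$\alpha_i=|w_i|^2-|u_i|^2,\qquad\alpha_{ij}=\operatorname{dist}(a_i,a_j)^2-|w_i-w_j|^2$$

are each at least $-C\sqrt\delta\,\ell^4$. The spherical law of cosines, in curvature $1/4$, gives

$$\operatorname{dist}(a_i,a_j)^2=|u_i-u_j|^2-\tfrac1{12}|u_i\wedge u_j|^2+O(\ell^6).$$

We always have $\sum_{i<j}|u_i-u_j|^2\le3\sum_i|u_i|^2$. For the $w_i$ equality holds, because they sum to zero. Therefore

$$-C\sqrt\delta\,\ell^4\le3\sum_i\alpha_i+\sum_{i<j}\alpha_{ij}\le-\tfrac1{12}|u_1\wedge u_2|^2+O(\ell^6).\tag{19}$$

Together with the individual lower bounds, this shows that all six numbers are $O(\ell^4)$. The Gram matrices of $(u_1,u_2)$ and $(w_1,w_2)$ thus agree up to $O(\ell^4)$, and

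$$|u_1\wedge u_2|^2=|w_1\wedge w_2|^2+O(\ell^6)\ge c\ell^4.$$

For small $\delta$ and $h$, this contradicts (19). Hence $\mathcal E>\delta^2h^{4/5}$. ∎

## F Proof of Lemma 6

For a nonnegative random variable $F$, write $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. For every constant $a$,

$$\operatorname{Ent}(F)\le8\,\|\sqrt F-a\|_4^2.\tag{20}$$

To see this, let $\sigma=\|\sqrt F-a\|_4>0$ and $m=a^2+\sigma^2$. Then $\operatorname{Ent}(F)\le\mathbb E[F\log(F/m)-F+m]\le\|F-m\|_2^2/m$, and $\|F-m\|_2\le2\sigma(|a|+\sigma)$.

### F.1 The square-root encoder: parts (i) and (ii)

Coordinates of pure noise do not change the objective, so take $D=n$. Write $Z=(2/h+\nu)\,\omega/2$ with $|\omega|=2$.

By rotational symmetry, $\nu$ is independent of $X$. It has the law of $|(2/h,0,\dots,0)+N|-2/h$, which is bounded by $|N|$ in absolute value and tends to $N_1$. Given $\eta$ and $\nu$, the density of $\omega$ on the sphere is proportional to

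$$\exp\big(-\tfrac\beta2(1+h\nu/2)\,|\omega-s(\eta)|^2\big),\tag{21}$$

with a normalizing constant that depends only on $h$ and $\nu$.

**The decoder.** Fix a compact neighborhood $\mathcal K_1$ of the support of $f$ inside the interior of $\mathcal K$. Fix also a bounded measurable vector field $b$. Call $Z$ *typical* if $|\nu|\le h^{-1/2}$ and $\omega=s(q_0)$ for some $q_0\in\mathcal K_1$. For typical $Z$, decode to $q=q_0+h^2b(q_0)$. Otherwise decode to a fixed point of $\mathcal K$.

An atypical $Z$ requires $|N|>h^{-1/2}$. Since all the means lie within $4/h$ of each other,

$$\log\frac{p(\eta|Z)}{K_{q(Z)}(\eta)}\le\tfrac12(|N|+4/h)^2+C/h^2.$$

So atypical values contribute $o(h^2)$ to $\mathcal E$.

**The typical contribution.** For typical $Z$, let $M$ be the probability density on $\Delta$ proportional to (21) as a function of $\eta$. The posterior of $\eta$ is $fM/\mathbb E_Mf$. By symmetry of (21), the density of $q_0$ given $\nu$ is at most $\mathbb E_Mf$.

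The typical contribution to $\mathcal E$ is therefore at most $\mathbb E_\nu\big[\mathbf 1\{|\nu|\le h^{-1/2}\}\int_{\mathcal K_1}J_h\,d\mathrm{vol}(q_0)\big]$, where

$$J_h=\mathbb E_Mf\cdot\mathrm{KL}\Big(\frac{fM}{\mathbb E_Mf}\,\Big\|\,K_q\Big)=\operatorname{Ent}_M(f)+\operatorname{Cov}_M(f,W)+\mathbb E_Mf\cdot\mathrm{KL}(M\|K_q).$$

Here

$$W=\beta\,\mathrm{KL}(\eta\|q)-\tfrac\beta2(1+h\nu/2)|s(\eta)-s(q_0)|^2$$

equals $\log(M/K_q)$ up to an additive constant. Put $\eta=q_0+hu$. By (2), $|W|\le Ch(1+|\nu|)(1+|u|^3)$, and

$$W/h\to W_1:=\tfrac1{12}T(u,u,u)-\tfrac\nu4g(u,u)-g(b,u),$$

with all coefficients evaluated at $q_0$.

Let $M_t\propto Me^{-tW}$ for $0\le t\le1$. Taylor's formula for $t\mapsto\log\mathbb E_Me^{-tW}$ gives

$$\mathrm{KL}(M\|K_q)=\int_0^1(1-t)\operatorname{Var}_{M_t}(W)\,dt.$$

Uniformly, $M_t\le Ch^{-d}e^{-c|u|^2}$. Under each $M_t$, the vector $u$ converges with all moments to $\mathcal N(0,g_{q_0}^{-1})$. Using (20) with $a=\sqrt{f(q_0)}$ for the entropy term, we obtain

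$$0\le J_h\le Ch^2(1+\nu^2).$$

**The limit.** If $q_0\notin\Omega$, then $f(\eta)\le Ch^4|u|^4$, and $J_h/h^2\to0$. If $q_0\in\Omega$, Taylor expansion of $f$ gives

$$J_h/h^2\to\tfrac12f(q_0)\operatorname{Var}\big(g(\nabla\log f,u)+W_1\big).$$

Let $\tau$ be the trace vector of $T$. Then $T(u,u,u)-3g(\tau,u)$ is a pure third-order Hermite polynomial, of variance $6|T|^2$. Also $\operatorname{Var}g(u,u)=2d$. By orthogonality, the variance above equals

$$|\nabla\log f+\tau/4-b|^2+\nu^2d/8+|T|^2/24.$$

Dominated convergence now yields

$$\limsup\frac{\mathcal E}{h^2}\le\tfrac12\mathbb E|\nabla\log f+\tau/4-b|^2+\frac d{16}+\frac{\mathbb E|T|^2}{48}.$$

Since $\mathbb E|\nabla\log f|^2=4\int|\nabla\sqrt f|^2<\infty$, a bounded $b$ makes the first term arbitrarily small. Lemma 1 gives (i).

For (ii), the function $\vartheta(\eta)=2\arcsin\sqrt{\eta_1}$ is Fisher arclength. Write $Z=\vartheta(q_0)/h$, and repeat the argument with $\nu=0$ and with $|\vartheta(\eta)-\vartheta(q_0)|^2$ in place of $|s(\eta)-s(q_0)|^2$. These two quantities differ by $O(|\eta-q_0|^4)$, so (2) still applies. The term $d/16$ is absent.

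### F.2 Patches and quantization: parts (iii) and (iv)

**Carrying a discrete index.** Let $J=J(X)$ take finitely many integer values, and let $\mu'$ be bounded. Compare

$$Z'=(J,\mu'(X)+N)\qquad\text{with}\qquad Z=\mu'(X)+RJ\mathbf e_1+N.$$

Since $Z$ is a function of $Z'$, we have $I(X;Z)\le I(X;Z')$. As $R\to\infty$, $Z'$ can be recovered from $Z$ with error probability tending to zero. Moreover, KL is bounded on $\mathcal K\times\mathcal K$. So Gaussian encoders achieve the value of $L$ of $Z'$ up to an arbitrarily small error, and it suffices to construct $Z'$.

**(iv)** Let $Z'=J$ be the index of the grid cube of side $h$ containing $\eta$, and decode to the center of that cube. Then $L\le d\log(1/h)+C$, and (5) gives the claim.

**(iii)** Cover the support of $f$ by $O(\ell^{-d})$ grid cubes $Q_j$ of side $\ell=h^{1/5}$. Let $J$ index the cube containing $\eta$. Let $\pi_j(\eta)\in\mathbb R^d$ be the orthogonal projection of $s(\eta)$ onto the tangent space of the sphere at the image of the center of $Q_j$.

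On a ball of fixed radius around that center, contained in $\mathcal K$, the map $\pi_j$ is a diffeomorphism. It and its inverse have uniformly bounded derivatives. On $Q_j$, the singular values of its differential relative to $g$ satisfy $\sigma_i=1+O(\ell^2)$.

Take $\mu'=\pi_J(\eta)/h$. Decode to $\pi_J^{-1}(\pi_J(\eta)+hN)$ when this is defined, and to a fixed point otherwise. The second case has exponentially small probability, so

$$\beta\,\mathbb E\,\mathrm{KL}(\eta\|q)=\tfrac12\mathbb E\sum_i\sigma_i^{-2}+O(h).$$

Let $F_j$ be the Lebesgue density of $\pi_j(\eta)$ restricted to the event $J=j$. It equals $f/\prod_i\sigma_i$ on $P_j=\pi_j(Q_j)$ and vanishes elsewhere. A change of variables gives

$$I(X;Z')=-\mathbb E\log f+\mathbb E\sum_i\log\sigma_i-\tfrac d2\log(2\pi h^2)-\tfrac d2+\sum_j\int\operatorname{Ent}\big(F_j(z-hN)\big)\,dz.$$

The last sum is the increase in entropy caused by Gaussian smoothing.

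The function $\sqrt{F_j}$ is bounded and Lipschitz on $P_j$, uniformly in $j$. By (20) with $a=\sqrt{F_j(z)}$, the integrand is at most

$$Ch^2\mathbf 1_{P_j}(z)+C\exp\big(-c\,\delta_j(z)^2/h^2\big),$$

where $\delta_j(z)$ is the Euclidean distance from $z$ to $\partial P_j$. The set $P_j$ is a uniformly bi-Lipschitz image of a cube, so the integral is at most $C(h^2\ell^d+h\ell^{d-1})$. The sum over $j$ is therefore $O(h/\ell)$. By (5),

$$\text{gap}\le\mathbb E\sum_i\big(\log\sigma_i+\tfrac12\sigma_i^{-2}-\tfrac12\big)+O(h/\ell).$$

The summand and its derivative vanish at $\sigma_i=1$. The gap is thus $O(\ell^4+h/\ell)=O(h^{4/5})$. ∎

## G Proofs of Theorems 1 and 2

For $n\ge3$ and $D\le n-1$, the lower bounds follow from Lemmas 1 and 5. The upper bounds are Lemma 6(iii) and (iv). Note that $h^{4/5}=\beta^{-2/5}$.

Let $D\ge n\ge3$. By Lemma 4,

$$\kappa:=\frac{\mathbb E|T|^2}{48}+\frac{n-1}{16}=\frac{\mathbb E\sum_y\eta_y^{-1}-1}{48}.$$

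Lemma 6(i) gives $\limsup\beta\,\Gamma_D(\beta)\le\kappa$.

Take any encoders with gap $\Gamma_D(\beta)+o(1/\beta)$, with their Bayes decoders. By Lemma 1, $\mathcal E_h=\Gamma_D(\beta)+o(h^2)=O(h^2)$. By Lemmas 3 and 4, every sequence $\beta\to\infty$ has a subsequence with a limiting immersion $\phi$ for which

$$\kappa\ge\liminf\beta\,\Gamma_D(\beta)\ge\frac{\mathbb E|T|^2}{48}+\frac{\mathbb E|\mathrm{II}|^2}4\ge\kappa.$$

Hence $\beta\,\Gamma_D(\beta)\to\kappa$. Moreover $|\mathrm{II}|^2=d/4$ almost everywhere, so $\phi=c+Os$ by Lemma 4. Since every sequence has such a subsequence,

$$\inf_{c,O}\ \mathbb E\min\big\{1,\ |h(\mu_\beta(X)-c)-Os(\eta)|\big\}\longrightarrow0.$$

This is Theorem 2 for $n\ge3$.

For $n=2$, use Lemma 6(ii) and $\kappa=\mathbb E|T|^2/48=(\mathbb E\sum_y\eta_y^{-1}-4)/48$. The same argument gives $\beta\,\Gamma_D(\beta)\to\kappa$ and forces $\mathrm{II}=0$. On the interval $\Omega$, the limit is then a straight line parameterized by the arclength $2\arcsin\sqrt{\eta_1}$. ∎
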